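# The bookkeeping cost of learning what to remember

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Bhattacharjee and Mahajan, a learner with room for $O(M)$ facts competes with $N$ experts, each of which keeps the $M$ facts it values most. Their algorithm makes $O((\mathrm{OPT}+M)\log N)$ mistakes, but besides its facts it keeps $\Theta(N)$ numbers. We determine how far this auxiliary state can be reduced. A learner that keeps $S\le N/6$ facts and real numbers in total makes $\Omega(MN/S)$ mistakes on some stream with a perfect expert. This holds even if it randomizes, computes with its numbers, and has any finite supply of extra bits. A matching algorithm shows that, for $M\le N/\log N$, the space needed for the original guarantee is $\Theta(N/\log N)$. The lower bound must use very large values: when values have $w$ bits, we obtain the same guarantee deterministically with $\mathrm{poly}(w,\log N)$ auxiliary bits.

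## 1 Introduction

An agent that reads for its whole life must forget most of what it reads. When it later fails to answer a question, it would like to know which policies for remembering would have done better. That depends on what else those policies had to keep, and the agent may have forgotten this too.

Bhattacharjee and Mahajan [4] model the problem as a game with two kinds of steps:

- a fact is *taught*, and the learner may store it;
- a question is *evaluated*, and the learner makes a mistake unless the fact is in its memory.

The learner competes with $N$ experts that hold $M$ facts each. An expert is *value-based* if it gives every question a fixed value and holds the $M$ most valuable facts seen so far. Against such experts, their algorithm stores $4M$ facts and makes $O((\mathrm{OPT}+M)\log N)$ mistakes, where $\mathrm{OPT}$ counts the mistakes of the best expert.

The algorithm also keeps, for every expert, an estimate of the value below which that expert discards facts. So the mistakes are logarithmic in $N$, but the space is linear in $N$. We ask whether these thresholds are needed.

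**Two obstacles to a lower bound.** There are good reasons to expect that they are not.

1. The experts are known, so their records need not be written down. In ordinary online classification, the halving algorithm can recover its surviving hypotheses from the $\log N$ examples on which it erred.
2. In hindsight, a few facts can replace all the thresholds. For $M=1$ there are always at most six taught facts such that, for every other taught fact $q$, at least half of the experts prefer one of the six to $q$ [7].

A lower bound must therefore show that this small amount of evidence, although it exists, cannot be collected online.

### 1.1 Our Contributions

We begin with a simple trade-off, obtained by keeping thresholds for only $A$ experts at a time.

**(Informal) Theorem 1.** *With $2M$ facts and $A$ thresholds, a deterministic learner makes $O((N/A+\log N)(\mathrm{OPT}+M))$ mistakes.*

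At no asymptotic cost in mistakes, this saves a factor of $\log N$. A bound on the values allows an exponentially larger saving.

**(Informal) Theorem 2.** *If values have $w$ bits, a deterministic learner with $O(M)$ facts and $\mathrm{poly}(w,\log N)$ auxiliary bits makes $O((\mathrm{OPT}+M)\log N)$ mistakes, however long the stream is.*

The guarantee in [4] assumes no such bound. Our main result is that, in this generality, Theorem 1 is optimal.

**(Informal) Theorem 3.** *There are $N$ value-based experts against which every learner that keeps $S\le N/6$ facts and real numbers makes $\Omega(MN/S)$ expected mistakes on some stream with $\mathrm{OPT}=0$. A deterministic learner can be forced to make $\Omega((N/S)(\mathrm{OPT}+M))$ mistakes.*

The numbers need not be thresholds. They may be weights, linear sketches, or the hidden state of a recurrent network. Extra bits are not charged at all.

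### 1.2 Related Work

The closest work is [4]. Its lower bound, $\Omega(\mathrm{OPT}+M\log N)$, allows unlimited auxiliary state. From that paper we take the use of underestimated thresholds and the distinction between major and minor mistakes.

Space bounds for prediction with expert advice were studied by Srinivas et al. [15], Peng and Zhang [12], Peng and Rubinstein [11], Woodruff, Zhang and Zhou [17], and Braverman et al. [5]. Cycling through pools of experts, as in Theorem 1, is standard there. The lower bounds in that literature count the bits needed to track losses that the learner observes. In our setting bits are free, and the difficulty is to find out the losses.

Quantile summaries show a similar contrast between comparison-based algorithms and algorithms for a bounded range [8, 13]. Our adversary, like that of Cormode and Veselý [8], recursively hides new items in gaps between old ones. The summary behind Theorem 2 prunes a list of checkpoints in the spirit of smooth histograms [6]. We also use deterministic merge-and-reduce sampling [2].

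Ramsey's theorem is a classical tool for reducing to comparison-based algorithms [10]. To handle real registers, we combine it with two results on o-minimal structures [1, 14]. Our critical numbers resemble the memorable values of automata theory [3], and our bound on their number is a form of the additivity of dp-rank [9].

## 2 Setting

Every question $q\in\mathcal Q$ has a fixed answer, so we name facts by their questions. At each step the adversary teaches or evaluates a question. At an evaluation, every party that does not hold the fact makes a mistake. In either case the fact is then *shown*, and may be stored. A stream is *sequential* if every evaluated question was taught earlier.

There are $N\ge2$ experts. Expert $e\in[N]$ has an injective function $v_e:\mathcal Q\to\mathbb N$, known to the learner. It holds the $M$ facts of largest value among those shown so far.

Auxiliary state is counted informally in [4]. A lower bound needs a definition.

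**Definition 2.1 (Facts and registers).** A learner *with $K$ facts and $A$ registers* carries three things between steps:

- a list of at most $K$ facts;
- a vector $y\in\mathbb R^A$, initially zero;
- a *control state* from a finite set, whose size may depend arbitrarily on the time $t$.

At step $t$, let $X$ be its list followed by the current question. The learner computes features $\theta_t(X)\in\mathbb R^{d_t}$, where $d_t$ and the function $\theta_t$ are arbitrary. It then selects a finite loop-free program, using $t$, the control state, the kind of step, and a number of random bits that depends only on $t$. The program runs on $(y,\theta_t(X))$ using $+,-,\times,\div,\exp,\log$ and comparisons. It outputs the new $y$, the new control state, and the entries of $X$ to keep.

**Remark 2.2.** The algorithm of [4] has $K=4M$ and $A=2N$, with its counters in the control state. The definition allows any computation on the visible questions. It excludes unbounded digit extraction from registers. Some such restriction is necessary, since otherwise one register could hold the entire stream.

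## 3 Upper Bound: Fewer Thresholds

**Theorem 1.** *Let $1\le A\le N$. There is a deterministic learner with $2M$ facts, $A$ registers and $O(A\log(NM))$ control bits that, at every time, has made $O((N/A+\log N)(\mathrm{OPT}+M))$ mistakes.*

The proof is in Section 6.1. We describe the algorithm in a form that also serves for Theorem 2.

### 3.1 Pooled Elimination algorithm

The algorithm works in phases, each with a fixed *pool* of experts. During a phase, a *threshold rule* with constant parameter $\gamma>0$ manages the memory. It also defines numbers $T_e$, for $e$ in the pool, with two properties.

- **(T1)** If $v_e(q)<T_e$, then $e$ does not hold $q$.
- **(T2)** If $q$ was shown in this phase and is not in the learner's memory, then $v_e(q)<T_e$ for at least a $\gamma$ fraction of the pool.

> **Algorithm 1.** Make all experts active, and repeat the following phase.
>
> 1. Let the pool be the first $A$ active experts, or all of them if there are fewer. Empty the memory and restart the threshold rule.
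> 2. At a mistake on $q$, before updating the memory, form the *blame set* of pool members $e$ with $v_e(q)<T_e$. The mistake is *major* if this is at least a $\gamma$ fraction of the pool, and *minor* otherwise.
> 3. At the $2M$-th minor mistake, deactivate the whole pool and end the phase.
> 4. At the $M$-th major mistake, let $n_e$ count the major mistakes of this phase that blamed $e$. Take estimates with $|\tilde n_e-n_e|\le\gamma M/4$. Deactivate the pool members with $\tilde n_e\ge\gamma M/2$ and end the phase.
> 5. If no expert is active after the phase, reactivate all of them.

## 4 Upper Bound: Bounded Values

**Theorem 2.** *Suppose all values lie in $\{0,\dots,2^w-1\}$. There is a deterministic learner with $60M$ facts, no registers and $O(w^{10}\log^3N)$ control bits that, at every time, has made $O((\mathrm{OPT}+M)\log N)$ mistakes.*

For finite $\mathcal Q$ we may replace values by ranks and take $w=\lceil\log_2|\mathcal Q|\rceil$. We have not optimized the exponents, and we make no claim about running time. The proof is in Section 6.2.

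### 4.1 Landmark algorithm

Explicit thresholds amount to the coordinatewise maximum of a stream of vectors, with one coordinate for each pool member. We replace this by the maximum of a few of the vectors. Say that a set $W$ of vectors *covers* $z$ if
$$z(e)\le\max_{x\in W}x(e)\quad\text{for at least a }1/10\text{ fraction of the coordinates }e.$$

The algorithm keeps *landmarks* $h_1,\dots,h_n$, which are input vectors listed in order of arrival. Segment $i$ consists of the inputs from $h_i$ up to, but not including, $h_{i+1}$. The algorithm keeps a set $W_i$ that covers this segment.

For each pair $j<i$, define the score
$$\mathrm{sc}_{ji}(z)=\text{the fraction of }e\text{ with }z(e)\ge2h_i(e)-h_j(e).$$
The pair's *champion* is an input of largest score among those from $h_i$ onward. Put $L=40w$ and $m=L^2+L+3$.

> **Algorithm 2.** When $z$ arrives:
>
> 1. Update the champions. If $n\ge1$ and $W_n$ covers $z$, do nothing more.
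> 2. Otherwise append $z$ as the new last landmark $h_n$, and make it the champion of its new pairs. Let $W_n$ be a copy of all current landmarks and champions.
> 3. If $n=m$, find $j<i\le m-3$ with $\mathrm{sc}_{ji}(h_{i+3})\le2/5$ and $\mathrm{sc}_{ji}(h_m)\ge3/5$. Set $W_i=\{h_m\}$. Delete $h_{i+1}$, its pairs and $W_{i+1}$, and renumber.

Step 3 uses a bound on the scores of the original inputs. For this reason, repeated merging does not weaken the covering guarantee.

## 5 Lower Bound

Let $\mathcal Q$ be the disjoint union of the grids $[n]^N$ for $n\ge1$. Expert $e$ orders questions first by $n$ and then by coordinate $e$, breaking ties arbitrarily. Let $v_e(q)$ be the position of $q$ in this order.

**Theorem 3.** *Consider these experts, each with $M$ memory, and any learner with $K$ facts and $A$ registers. Suppose $S=K+A$ satisfies $1\le S\le N/6$.*

*(a) There is a fixed sequential stream with $\mathrm{OPT}=0$ on which the learner makes at least $MN/(48S)$ mistakes in expectation.*

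*(b) If the learner is deterministic, then for every integer $E\ge0$ there is a sequential stream with $\mathrm{OPT}\le E$ on which it makes at least $N(E+M)/(12S)$ mistakes.*

By Theorem 1, both parts are tight up to constants for $4M\le S\le N/\log N$. In particular, when $M\le N/\log N$, the least $S$ that permits $O((\mathrm{OPT}+M)\log N)$ mistakes is $\Theta(N/\log N)$.

The proof is in Section 6.3. We first show that, on suitable values, a register is worth no more than one stored question. The adversary then works in rounds. In each round it arranges for $M$ forgotten facts to outrank everything the learner holds, for all but $O(S)$ experts. Evaluating these facts costs the learner $M$ mistakes and exposes only $O(S)$ experts.

The streams have length doubly exponential in $N$, and the values come from Ramsey's theorem. Theorem 2 shows that large values are necessary. We do not determine the optimal dependence on $w$.

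## 6 Proofs

### 6.1 Proof for Theorem 1

**Lemma 6.1 (Mistake Bound).** *With any threshold rule, Algorithm 1 makes $O((N/A+\log N)(\mathrm{OPT}+M))$ mistakes.*

*Proof.* A phase has at most $3M$ mistakes. We claim that a completed phase deactivates at least a $\gamma/4$ fraction of its pool, and that each deactivated expert erred at least $\gamma M/4$ times in it.

By (T2), a minor mistake is on a question not shown earlier in the phase. These questions are therefore distinct, and an expert answers one only if it held the fact when the phase began. After $2M$ minor mistakes, every expert has erred at least $M$ times.

After $M$ major mistakes, the counts $n_e\le M$ average at least $\gamma M$ over the pool. So at least a $\gamma/4$ fraction of the pool has $n_e\ge3\gamma M/4$ and is deactivated. Every deactivated expert has $n_e\ge\gamma M/4$, and these are real errors by (T1). This proves the claim.

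Hence all experts are deactivated within $O(N/A+\log N)$ phases. Each such cycle costs every expert at least $\gamma M/4$ mistakes, so at most $4\,\mathrm{OPT}/(\gamma M)$ cycles are completed. ∎

*Proof of Theorem 1.* Start each phase with $T_e=0$, and store every fact shown. When the memory reaches $2M$ facts, raise each $T_e$ to the $M$-th largest value of $v_e$ in memory, if that is larger. By averaging, some stored fact is among the top $M$ in memory for at most half of the pool. Evict it.

This is a threshold rule with $\gamma=1/2$, and we use exact counts $n_e$. The active set consists of the surviving pool members and all experts after some index. So the control state takes $O(A\log(NM))$ bits. Apply Lemma 6.1. ∎

### 6.2 Proof for Theorem 2

**Lemma 6.2 (Covering).** *On vectors with entries in $\{0,\dots,2^w-1\}$, Algorithm 2 is well defined and stores $O(w^6)$ inputs. At all times, $\bigcup_iW_i$ covers every input so far.*

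*Proof.* There are at most $m$ sets $W_i$, each of size $O(m^2)$, and $O(m^2)$ landmarks and champions. This gives the space bound. Note that step 3 never changes the last landmark or its set.

*The pair in step 3 exists.* For a coordinate $e$, let $p_k=\max_{j\le k}h_j(e)$. Call $k$ a *record* for $e$ if $k=1$ or $p_k>p_{k-1}$. When $h_k$ arrived, it was not covered by a set containing all earlier landmarks. So each $k$ is a record for at least $9/10$ of the coordinates.

Let $I=\{L+1,\dots,L+L^2\}$. For $i\in I$, call $(i,e)$ *good* if
$$h_{i+3}(e)<2h_i(e)-h_{i-L}(e)\le h_m(e).$$
Suppose $i-L$, $i$ and $m$ are records for $e$, but $(i,e)$ is not good. Then one of the following holds:

- (α) $p_{i+3}-p_i\ge p_i-p_{i-L}$ and $p_i>p_{i-1}$;
- (β) $p_m-p_i<p_i-p_{i-L}$.

Split $I$ into $L$ windows $(s,s+L]$. In such a window, (α) implies $p_{i+3}-p_s\ge2(p_i-p_s)>0$. This doubling occurs at most $w$ times in each residue class modulo 3. So (α) holds for at most $3wL$ indices in $I$.

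Condition (β) implies $p_m-p_{i-L}\ge2(p_m-p_i)+1$. This occurs at most $w$ times in each residue class modulo $L$, and so for at most $wL$ indices.

The fraction of pairs $(i,e)$ that are not good is therefore at most $3/10+4w/L=2/5$. Some $i$ is good for at least $3/5$ of the coordinates, and the pair $(i-L,i)$ satisfies step 3.

*Covering is preserved.* Only step 3 needs an argument. Let $z$ lie in segment $i$ or $i+1$. Let $g$ be the last landmark just before $h_{i+3}$ arrived. Then $g$ arrived no earlier than $h_{i+2}$. So its set contained a champion $c$ of the pair $(h_j,h_i)$ with $\mathrm{sc}_{ji}(c)\ge\mathrm{sc}_{ji}(z)$. That set did not cover $h_{i+3}$, and hence
$$\mathrm{sc}_{ji}(z)\le\mathrm{sc}_{ji}(c)\le\mathrm{sc}_{ji}(h_{i+3})+\tfrac1{10}\le\tfrac12.$$
Since $\mathrm{sc}_{ji}(h_m)\ge3/5$, we have $z(e)<h_m(e)$ for at least $1/10$ of the coordinates. ∎

*Proof of Theorem 2.* By injectivity, a question can be named with $w$ bits. We may assume $M\le2^w$, since otherwise all facts fit in memory. Run Algorithm 1 with all active experts in the pool.

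*The threshold rule.* Store every fact shown. When the memory reaches $60M$ facts, choose a list of $30r$ of them, with repetitions allowed, where $r=\lceil60\ln(4N)\rceil$. We require that, for every expert, fewer than $r$ entries lie in its top $M$ facts in memory, and at least $r$ lie in its top $3M$. By Hoeffding's inequality, a random list violates each of these $2N$ conditions with probability at most $1/(4N)$. So a valid list exists, and we take the first one.

Let $z(e)$ be the $r$-th largest value of $v_e$ on the list. Between $M$ and $3M$ stored facts have $v_e(q)\ge z(e)$. By averaging, some stored $q$ has $v_e(q)\ge z(e)$ for at most $1/20$ of the pool. Evict it, and feed $z$ to Algorithm 2. We represent $z$ by the names on its list, using $O(w\log N)$ bits.

Define $T_e$ as the maximum of coordinate $e$ over $\bigcup_iW_i$, or $0$ if this set is empty. Property (T1) holds because, for every input $z$, at least $M$ shown facts have value at least $z(e)$. By Lemma 6.2, (T2) holds with $\gamma=1/10-1/20=1/20$. The thresholds are described by $O(w^7\log N)$ bits. Given the pool, so is any blame set.

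*The counts.* Store the blame set of each major mistake with weight 1. Whenever $2k$ sets have the same weight $2^i$, pair them up and keep one from each pair, with doubled weight. By Hoeffding's inequality, some choice changes every expert's weighted count by at most $2^i\sqrt{2k\ln(4N)}$. Use that choice.

Weight $2^i$ is reduced at most $M/(2^{i+1}k)$ times, and there are at most $w+1$ weights. The total error is at most $(w+1)M\sqrt{\ln(4N)/(2k)}$. This is at most $\gamma M/4$ for some $k=O(w^2\log N)$. So the estimates $\tilde n_e$ are described by $O(w^3\log N)$ blame sets.

*The active set.* It is determined by the estimates from the $O(\log N)$ phases since the last reactivation. Keeping their descriptions takes $O(w^{10}\log^3N)$ bits. Lemma 6.1, with pool size $N$, bounds the mistakes. ∎

### 6.3 Proof for Theorem 3

We first prove the bound for learners that only compare values, and then reduce to this case.

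A *rational stream* is a stream of points $x\in\mathbb Q^N$ with $e<x_e<e+1$, in which distinct points share no coordinate. Expert $e$ ranks the points by $x_e$. Any $N$ linear orders on finitely many questions can be realized in this way.

**Definition 6.3 (Comparison learner).** A *comparison learner* holds at most $S$ questions. At each step it is told the kind of step, and how the current question compares with each held question for each expert. It remembers all these answers. Using them and its random bits, it chooses which of the held and current questions to keep. It is *defeated* by a stream if it never receives a question that it is holding.

A defeated learner errs on every evaluation.

#### The hard streams

Fix a number $R$ of rounds. Each round uses its own ordered tree of height $N$. A node of height $j\ge1$ has
$$b_j=4RSN\prod_{i=j+1}^{N}b_i$$
children. Each internal node *marks* one child, independently and uniformly. Let $\lambda(u)$ be the leaf reached from $u$ by following marks. The *target* of the round is $\lambda=\lambda(\mathrm{root})$.

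For each expert $e$, define a linear order $\prec_e$ on the leaves recursively. Let $u$ have height $j$ and children $u_1,u_2,\dots$.

- If $j\le e$, place all leaves of $u_{i+1}$ above all leaves of $u_i$.
- If $j>e$, start with the order on $u_1$. For $i=1,2,\dots$, insert the leaves of $u_{i+1}$ as one block immediately below $\lambda(u_i)$.

In the second case, for $\ell$ under $u_i$ and $\ell'$ under a later child,
$$\ell\succ_e\ell'\iff\ell\succeq_e\lambda(u_i).\tag{1}$$
In both cases, the order of $\ell$ and $\ell'$ depends only on marks inside $u_i$.

Each leaf $\ell$ has groups $G(\ell,1),\dots,G(\ell,N)$ of $M$ new questions each. A round teaches these groups leaf by leaf, from left to right. In the *reference stream*, the round ends by evaluating a further group $G(\lambda,0)$ of $M$ new questions. This stream is used only in the analysis.

Every expert ranks later rounds above earlier ones. Within a round, the *favorites* of expert $e$ are the questions in the groups $G(\ell,e)$. They rank above the rest, with later favorites higher. The rest are ranked by $\prec_e$ on their leaves, with later questions higher within a leaf.

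The *stream with labels* $f_1,\dots,f_R\in[N]$ differs from the reference stream in two ways:

- Round $r$ evaluates $G(\lambda,f_r)$, in the order taught, instead of $G(\lambda,0)$.
- Expert $f_r$ ranks this group at the top of the round, keeping its internal order.

This stream is sequential, and expert $f_r$ makes no mistake in round $r$.

Fix a comparison learner and its random bits, and run it on the reference stream. Call the marks *good* if, for every internal node $u$, the learner holds no question from under the marked child when the teaching of $u$ ends.

**Lemma 6.4 (Marked Children Are Forgotten).** *The marks are good with probability at least $3/4$.*

*Proof.* The order of two leaves depends only on marks of nodes completed before the later leaf begins. So the answers received until the end of $u$ are independent of the mark of $u$. The questions held at that time come from at most $S$ children. A node of height $j$ therefore fails with probability at most $S/b_j$. There are $R\prod_{i>j}b_i$ such nodes, so each height contributes at most $1/(4N)$. ∎

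The next lemma says that each surviving leaf outranks the target in at most one of the orders.

**Lemma 6.5 (One Order per Leaf).** *Suppose the marks are good. Let $u$ have height $j$, and let $\ell$ be a leaf under $u$ from which a question is held when the teaching of $u$ ends. Then $\ell\succeq_e\lambda(u)$ for at most one $e\in[j]$.*

*Proof.* We use induction on $j$, the case $j=0$ being empty. Let $u'$ be the child containing $\ell$. By goodness it is not the marked child.

If $u'$ comes after the marked child, then (1) gives $\ell\prec_e\lambda(u)$ for every $e<j$. Only $e=j$ remains.

If $u'$ comes before the marked child, then $\ell\prec_j\lambda(u)$. For $e<j$, (1) says that $\ell\succ_e\lambda(u)$ exactly when $\ell\succeq_e\lambda(u')$. The held question was taught only once, so it was also held when $u'$ ended. By induction there is at most one such $e$. ∎

**Lemma 6.6 (Few Experts Are Exposed).** *Suppose the marks are good. There are sets $B_1,\dots,B_R\subseteq[N]$, each of size at most $3S$, such that the learner is defeated whenever $f_r\notin B_r$ for all $r$.*

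*Proof.* Put $f$ in $B_r$ if one of the following happens in round $r$ of the reference run. All leaves here belong to that round.

1. A question of $G(\lambda,f)$ is held when the teaching of $\lambda$ ends.
2. A favorite of $f$ is held when the teaching of the round ends.
3. A question from a leaf $\ell\succeq_f\lambda$ is held when the teaching of the round ends.

Each condition contributes at most $S$ experts. For the third, this is Lemma 6.5 at the root.

We show by induction on time that the labeled run receives the same answers as the reference run. Consider round $r$, and write $f=f_r$. Questions from earlier rounds rank lower in both runs.

During teaching, the rankings differ only for expert $f$, and only between $G(\lambda,f)$ and favorites from later leaves. Since condition 1 fails, no such comparison is made.

Now consider an evaluation. Questions already evaluated in this round rank below the current one in both runs. Any other held question of this round lies in some $G(\ell,g)$. Here $\ell\ne\lambda$ by goodness, and $g\ne f$ since condition 2 fails.

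- For $e\ne f$, both $G(\lambda,f)$ and $G(\lambda,0)$ consist of non-favorites at leaf $\lambda$. They compare with $G(\ell,g)$ in the same way.
- For $e=f$, the evaluated question ranks higher in the labeled run by construction. It also ranks higher in the reference run, because $g\ne f$ and, as condition 3 fails, $\ell\prec_f\lambda$.

So the answers agree. No question repeats in the reference stream, so no answer is ever "equal". The labeled run therefore never receives a held question. ∎

#### From registers to comparisons

The structure $(\mathbb R,+,\times,<,\exp)$ is o-minimal [16]. We use two known consequences, valid in every structure $\mathbb F$ with the same first-order theory.

**Fact A (Truth patterns [1]).** Fix finitely many formulas $\varphi(y,a)$, where $y$ consists of $A$ variables. Any $m$ instances of them, obtained by substituting tuples from $\mathbb F$ for $a$, have $O(m^A)$ joint truth patterns as $y$ ranges over $\mathbb F^A$. The constant depends only on the formulas.

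A sequence of tuples $(a_\eta)$ is *indiscernible over $y$* if every formula $\varphi(y,a_{\eta_1},\dots,a_{\eta_k})$ has the same truth value for all $\eta_1<\dots<\eta_k$. It is *indiscernible* if this holds with $y$ omitted.

**Fact B (Distality [14]).** Let $(a_\eta)$ be indiscernible and indexed by the rationals in $(-\varepsilon,\varepsilon)$. If $(a_\eta)_{\eta\ne0}$ is indiscernible over $y$, then so is the whole sequence.

Fact A limits how many past values the registers can locate. Fact B shows that they cannot recognize a returning question without locating one of its values.

**Lemma 6.7 (Reduction).** *Fix a horizon $H$ and a learner with $K$ facts and $A$ registers for the experts of Section 5. There is a comparison learner with $S=K+A$, using the same random bits, with the following property. Every rational stream of length $H$ has a copy in $\mathcal Q$, with the same steps and rankings, such that for every choice of bits for which the comparison learner is defeated, the original learner errs on every evaluation of the copy.*

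*Proof.* **Step 1: order-invariant features.** Let $\theta=(\theta_1,\dots,\theta_H)$. There are a structure $\mathbb F$ as above and tuples $\bar\theta(X)$ from $\mathbb F$, one for each list $X$ of at most $K+1$ points of $\mathbb Q^N$, with two properties.

- **(I)** The truth of a formula about finitely many $\bar\theta(X)$ is unchanged by an order-preserving replacement of the rationals involved.
- **(II)** Every true such formula is also true of $\theta$, after some order-preserving replacement of the rationals by coordinates of one grid $[n]^N$.

To obtain these, treat the $\bar\theta(X)$ as new constants. Take as axioms the theory of the real exponential field, all instances of (I), and all formulas that hold for $\theta$ under every replacement of the kind in (II).

Finitely many axioms involve finitely many rationals, say $k$. Color each $k$-subset of $[n]$ by the truth values of the formulas concerned, under all substitutions from that subset. For large $n$, Ramsey's theorem gives a homogeneous set of size $2k$. Its first $k$ elements satisfy these axioms, since any two subsets of them of equal size are initial segments of $k$-subsets of the same color. The compactness theorem now gives $\mathbb F$ and $\bar\theta$.

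The learner's programs are first-order definable, so we can run them in $\mathbb F$ on rational streams. For one stream, the decisions made under the finitely many choices of random bits are described by a single formula. By (II), the same decisions are made on a copy in $\mathcal Q$. It remains to simulate the run in $\mathbb F$, with the bits fixed.

**Step 2: critical numbers.** Consider a prefix of a rational stream, and let $y$ be the resulting registers. Let $P$ be the set of coordinates of stored questions. Call all other coordinates in the prefix *hidden*.

A *test* is a formula about $y$ and finitely many $\bar\theta(X)$. Its *entries* are the rationals in these lists $X$. Moving an entry means replacing all its occurrences. The vector $y$ is definable from features of the prefix. So by (I), the truth of a test depends only on the joint order type of its entries and the coordinates of the prefix.

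A hidden number $c$ is *critical* if some test with no hidden entry changes its truth value when one entry jumps from just below $c$ to just above it. Let $C$ be the set of critical numbers.

*Claim 1: $|C|\le A$.*

Let $c_1,\dots,c_k$ be critical, and fix a witnessing test for each. Take disjoint intervals around the $c_i$ that contain no other prefix coordinate and no stationary entry of these tests. Place the moving entry of test $i$ at $m$ different points of its interval. This gives $km$ tests.

Now alter the prefix by moving each $c_i$ into any of the $m+1$ gaps between those points. By (I), the new registers answer the $i$-th family of tests according to which side of the new $c_i$ the entry lies on. We obtain $(m+1)^k$ different truth patterns. As $m$ is arbitrary, Fact A gives $k\le A$.

*Claim 2: the truth of a test with no entry in $C$ depends only on the joint order type of its entries and $P\cup C$.*

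First suppose no entry is hidden. Two such placements with the same order type can be joined by moving one entry at a time, never passing another entry or a point of $P\cup C$. The truth value could change only when an entry jumps over a hidden number. It does not, because that number is not critical.

Now suppose some entries are hidden but not critical. Shift all of these by the same small rational $\eta$, and let $a_\eta$ be the tuple of features in the shifted test. By (I), the sequence $(a_\eta)$ is indiscernible. By the first case, $(a_\eta)_{\eta\ne0}$ is indiscernible over $y$. Fact B shows that the test has the same truth value at $\eta=0$ as nearby. This reduces the claim to the first case.

**Step 3: simulation.** Call a question *held* if it is stored or has a critical coordinate. By Claim 1, at most $K+A$ questions are held. We show that, until a held question is received again, these sets evolve as those of a comparison learner. After such an event the comparison learner may act arbitrarily.

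Take two prefixes that have produced the same answers, none of them "equal". We prove by induction that their control states agree, and that some increasing bijection $\pi:\mathbb Q\to\mathbb Q$ has these properties:

- it matches their held questions, and their stored questions, by latest arrival time;
- it maps the critical set $C$ of the first onto the critical set of the second;
- every test avoiding $C$ has the same truth value for the first prefix as its image under $\pi$ has for the second.

This holds for empty prefixes. Let the next questions $x,x'$ produce the same answers, again with no equality. Then no coordinate of $x$ is in $C$. We can change $\pi$, keeping it fixed on held questions, so that $\pi(x)=x'$. Claim 2 shows that the third property survives this change.

The decisions at this step are tests whose entries come from $P$ and $x$, so they agree in the two runs. A test on the new registers can be rewritten as a test on the old ones, with extra entries from $P$ and $x$. The rewriting is the same in both runs. This has two consequences for new tests that avoid $C$.

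First, by Claim 2, their truth depends only on their order type relative to $P$, $C$ and the coordinates of $x$. Every new critical number is therefore among these numbers. So every question now held was either held before or has just arrived.

Second, their truth values agree under $\pi$. Hence $\pi$ matches the new critical sets. Indeed, a witnessing test avoids $C$, which is still hidden. After a small perturbation of its entries that are not stored coordinates, its image also has no hidden entry, and so is a witness in the other run. The same argument applies to $\pi^{-1}$.

Finally, a test avoiding the new critical set may have entries in the old set $C$. By Claim 2 for the extended prefixes, shifting these entries slightly changes neither its truth value nor that of its image. So the third property holds for these tests too. This completes the induction.

Thus the held set is a function of the answers received, and it defines a comparison learner. It contains the stored questions, so a defeat implies a mistake on every evaluation. ∎

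*Proof of Theorem 3.* The length of the hard streams depends only on $N,M,S$ and $R$. By Lemma 6.7, it suffices to defeat a comparison learner.

(a) Take $R=\lfloor N/(6S)\rfloor\ge N/(12S)$. Choose an expert $f$ uniformly, independently of the marks and the learner's bits, and use it as every label. This expert makes no mistake.

The marks are good with probability at least $3/4$. The sets $B_r$ are determined by the reference run, so they are independent of $f$. For good marks their union has size at most $3SR\le N/2$. By Lemma 6.6, the learner is defeated with probability at least $1/4$. By averaging, the same holds for some fixed marks and fixed $f$. On this stream the expected number of mistakes is at least $RM/4\ge MN/(48S)$.

(b) Put $k=\lfloor E/M\rfloor+1$ and $R=\lceil kN/(3S)\rceil-1\ge kN/(6S)$. Fix good marks. Since $\sum_r|B_r|\le3SR<kN$, some expert $f$ belongs to at most $k-1$ of the sets $B_r$. Use label $f$ when $f\notin B_r$, and any label outside $B_r$ otherwise.

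Expert $f$ makes at most $(k-1)M\le E$ mistakes. By Lemma 6.6, the learner makes $RM$ mistakes. Since $kM\ge(E+M)/2$, this is at least $N(E+M)/(12S)$. ∎
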